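# Knots and convex ordering of particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knots are modifications of a Feynman–Kac model that never increase the asymptotic variance of a particle filter. We ask whether they also improve the normalising constant estimate under every convex loss, with finitely many particles. This is the ordering used to compare particle marginal Metropolis–Hastings algorithms. With equal numbers of particles the answer is no: we give a knot that strictly reduces the asymptotic variance yet, for every number of particles $N$, increases some moment. Any positive proportion $\delta$ of extra particles restores the order. For strongly mixing, non-degenerate models, a knotted filter with $(1-\alpha+\delta)N$ particles lies below the original filter with $N$ particles in the convex order, where $\alpha\ge0$ is a minorisation constant of the knot kernels. This holds once $N$ exceeds a threshold that does not depend on the time horizon, and the constant $1-\alpha$ is optimal. In particular, the fully adapted filter dominates the bootstrap filter for every length of data, even with fewer particles.

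*Keywords:* Particle filters, Feynman–Kac models, convex order, pseudo-marginal algorithms

## 1 Introduction

Particle filters give unbiased estimates of normalising constants, such as the likelihood of a state-space model. These estimates are often fed into another algorithm, notably particle marginal Metropolis–Hastings (PMMH; Andrieu et al., 2010). Since many filters estimate the same constant, one would like to know when one of them is always the better choice.

Bon and Lee (2025) answer this question for the asymptotic variance. They introduce knots, which include full adaptation (Pitt and Shephard, 1999) and Rao–Blackwellisation, and prove that knots never increase the asymptotic variance of the normalising constant estimate. Second moments at a finite number of particles are studied by Cérou et al. (2011) and Whiteley and Lee (2014). The latter note that their analysis does not rank auxiliary filters against the bootstrap filter.

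For PMMH, second moments are not enough. Andrieu and Vihola (2016) show that an estimate with smaller variance can give a less efficient Markov chain, whereas an estimate that is smaller in the convex order cannot. They verify the convex order for averaging and for stratification, and Sherlock et al. (2017) quantify the gain from averaging. A particle filter estimate, however, is a product of dependent averages, and the conditional Jensen argument for Rao–Blackwellisation does not pass through resampling.

Limit theorems do not decide the matter either. The lognormal limit of Bérard et al. (2014) describes the bulk of the distribution, and the deviation principles of Del Moral and Guionnet (1998) and Douc et al. (2005) fix the horizon. The convex order requires an exact inequality at every threshold, up to the ends of the support. The closest result we know is that of Mu et al. (2021). They deduce Blackwell's order in large samples, which is the convex order of likelihood ratios, from an ordering of Rényi divergences. Their likelihood ratios are products of independent, identically distributed factors, and the two supports must have different endpoints.

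This paper proves that knots order particle filters in the convex order, uniformly in the horizon, and finds the optimal proportion of particles that guarantees this. The result covers every sequence of knots and places no condition on the endpoints. We know of no earlier convex ordering of this kind for interacting particle systems. The main device is a copy of the original filter built from part of the knotted particle system. The particles left over pay for the change of measure that the copy requires.

Section 2 gives the background and Section 3 isolates the property of knots that we use. Section 4 states the ordering, Section 5 shows that its particle count is optimal, and Section 6 gives applications. Proofs are in the appendix.

## 2 Background

### 2.1 Notation

We write $[a:b]=\{a,\dots,b\}$, $\mu(f)=\int f\,d\mu$ and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. For a Markov kernel $K$ and a bounded positive function $H$, the twisted kernel is $K^H(x,dy)=K(x,dy)H(y)/K(H)(x)$. Twisted measures $\mu^H$ are defined in the same way.

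### 2.2 Feynman–Kac models and particle filters

A model $\mathcal M=(M_{0:n},G_{0:n})$ consists of an initial law $M_0$, Markov kernels $M_{1:n}$ and bounded positive potentials $G_{0:n}$. Put $T=n+1$. Define $\Phi_t(\mu)=\mu^{G_{t-1}}M_t$, with $\Phi_0\equiv M_0$, and $\eta_t=\Phi_t(\eta_{t-1})$.

At time $t$ the particle filter draws $N$ conditionally independent particles from $\Phi_t(\eta^N_{t-1})$, and $\eta_t^N$ denotes their empirical measure. The normalising constant and its estimate are
$$Z=\prod_{t=0}^n\eta_t(G_t),\qquad Z^N=\prod_{t=0}^n\eta_t^N(G_t).$$
Let $h_n=G_n$ and $h_t=G_t\cdot M_{t+1}(h_{t+1})$. The asymptotic variance of $\sqrt N\,Z^N/Z$ is
$$\sigma^2=\sum_{t=0}^nv_t,\qquad v_t=\frac{\mathrm{Var}_{\eta_t}(h_t)}{\eta_t(h_t)^2}.$$
Quantities belonging to a second model $\mathcal M^*$ carry an asterisk. Its estimate with $N^*$ particles is $Z_*^{N^*}$.

### 2.3 Knots

A knotset is a family of factorisations $M_t=R_tK_t$ into Markov kernels, with $R_0$ a probability measure. The resulting knot-model is
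$$M_0^*=R_0,\qquad M_t^*=K_{t-1}^{G_{t-1}}R_t,\qquad G_t^*=K_t(G_t).\tag{1}$$
This is the form given by Bon and Lee (2025, Section 6.5) for normalising constants, and it allows a knot at the terminal time. Their ordinary knotsets have $K_n=\mathrm{Id}$.

The *adapted* knot at time $t\ge1$ has $R_t=\mathrm{Id}$ and $K_t=M_t$. At time $0$ it has $R_0=\delta_0$ and $K_0(0,\cdot)=M_0$.

### 2.4 The convex order

We write $X\le_{\rm cx}X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$. For positive variables with equal means, this is equivalent to
$$\mathbb E(X-k)_+\le\mathbb E(X'-k)_+\quad\text{for all }k>0\tag{2}$$
(Andrieu and Vihola, 2016, Lemma 5). For each $k$, the inequality is unchanged if $(x-k)_+$ is replaced by $(k-x)_+$.

## 3 Linked models

To treat repeated knots in one step, we use an intertwining relation. The term *link* is borrowed from Diaconis and Fill (1990).

**Definition 3.1 (Link).** Let $K_t$ be a Markov kernel from the time-$t$ state space of $\mathcal M^*$ to that of $\mathcal M$. The kernels $K_{0:n}$ link $\mathcal M^*$ to $\mathcal M$ if
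$$M_0^*K_0=M_0,\qquad M_t^*K_t=K_{t-1}^{G_{t-1}}M_t,\qquad G_t^*=K_t(G_t).$$
For $\alpha\in[0,1]$, we say that $\mathcal M^*$ is *$\alpha$-linked* to $\mathcal M$ if, in addition, there are probability measures $\kappa_t$ with $K_t(y,\cdot)\ge\alpha\kappa_t$ for all $t$ and $y$.

Every link qualifies with $\alpha=0$. The knot-model (1) is linked to $\mathcal M$ by its own knot kernels.

**Proposition 3.2 (Properties of links).** Suppose that $\mathcal M^*$ is $\alpha$-linked to $\mathcal M$.

1. For every probability measure $\nu$, $\Phi_t^*(\nu)K_t=\Phi_t(\nu K_{t-1})$. Hence $\eta_t^*K_t=\eta_t$ and $Z^*=Z$.
2. If $\mathcal M^{**}$ is $\alpha'$-linked to $\mathcal M^*$, then it is $\alpha''$-linked to $\mathcal M$, where $1-\alpha''=(1-\alpha)(1-\alpha')$.

Thus every model below $\mathcal M$ in the partial order $\preccurlyeq$ of Bon and Lee is linked to $\mathcal M$.

## 4 Convex ordering from knots

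Our assumption concerns the original model only.

**Assumption $\mathrm A(\epsilon)$.** For all $t\in[0:n]$, the following hold.

1. $M_t(x,dx')=m_t(x,x')\lambda_t(dx')$ for a probability measure $\lambda_t$ and a measurable density with $\epsilon\le m_t\le\epsilon^{-1}$. At $t=0$ there is no argument $x$.
2. $\epsilon\le G_t\le1$.
3. $\sigma^2\ge\epsilon T$.

The first two parts are the usual strong mixing condition. The third holds, after decreasing $\epsilon$, whenever the potentials are informative on average.

**Proposition 4.1 (Non-degeneracy).** Under Parts 1 and 2, $\sigma^2\ge\frac14\epsilon^5\sum_t\mathrm{Var}_{\lambda_t}(G_t)$.

We can now state the main result.

**Theorem 4.2 (Convex ordering with knots).** For all $\epsilon,\delta\in(0,1)$ there is $N_0=N_0(\epsilon,\delta)$ with the following property. Let $\mathcal M$ have any horizon and satisfy $\mathrm A(\epsilon)$, and let $\mathcal M^*$ be $\alpha$-linked to $\mathcal M$. If
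$$N\ge N_0\qquad\text{and}\qquad N^*\ge(1-\alpha+\delta)N,$$
then $Z_*^{N^*}\le_{\rm cx}Z^N$.

The threshold does not depend on the horizon, the state spaces or the knots. One statement therefore covers the near-Gaussian case $n\ll N$, the lognormal case $n\asymp N$, and the case $n\gg N$, where both estimates are typically far below their mean.

Write $W=Z^N/Z$ and $W^*=Z_*^{N^*}/Z$. The theorem combines two results, each for models as above and $N^*\ge(1-\alpha+\delta)N$.

**Proposition 4.3 (Central thresholds).** There are $a\in(0,1]$ and $N_1$, depending only on $(\epsilon,\delta)$, such that $\mathbb E(W^*-k)_+\le\mathbb E(W-k)_+$ whenever $N\ge N_1$ and $|\log k|\le aT$.

**Proposition 4.4 (Extreme thresholds).** For each $a\in(0,1]$ there is $N_2(\epsilon,\delta,a)$ such that, if $N\ge N_2$, then $\mathbb Ef(W^*)\le\mathbb Ef(W)$ for every convex $f\ge0$ that vanishes on $[e^{-aT},e^{aT}]$.

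Proposition 4.3 follows from two-sided estimates of real moments, of orders up to a small multiple of $N$. Such approximations say nothing near the ends of the support, where the two filters can have the same extreme values. Proposition 4.4 uses instead a coupling that preserves conditional means exactly.

## 5 Optimality of the particle count

The constant $1-\alpha$ cannot be lowered for any $\alpha<1$.

**Example 5.1 (An erasure knot).** Let every $R_t$ be uniform on $\{-1,1\}$, whatever the previous state. Take $K_t(y,\cdot)=(1-\alpha)\delta_y+\alpha\delta_0$, $M_t=R_tK_t$ and $G_t(x)=(2+x)/3$. The model satisfies $\mathrm A((1-\alpha)/4)$, and the knot-model is $\alpha$-linked to it. The time steps are independent, so
$$\mathbb EW^2=\Big(1+\frac{1-\alpha}{4N}\Big)^T,\qquad\mathbb E(W^*)^2=\Big(1+\frac{(1-\alpha)^2}{4N^*}\Big)^T.$$
The convex order therefore fails whenever $N^*<(1-\alpha)N$.

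Nor can $\delta$ be removed from Theorem 4.2, even for a knot that strictly reduces the variance.

**Theorem 5.2 (Failure with equal particle numbers).** Let $n=1$, with state space $\{0,1\}$ and $M_0$ uniform, and let
$$M_1(0,\{1\})=\tfrac34,\quad M_1(1,\{1\})=\tfrac14,\quad G_0(x)=\tfrac{6+x}7,\quad G_1(x)=\tfrac{1+x}2.$$
Let $\mathcal M^*$ result from the adapted knot at time $0$. Then $\sigma_*^2<\sigma^2$, and $\mathrm{Var}(Z_*^N)<\mathrm{Var}(Z^N)$ for all $N\ge4$. Nevertheless, for every $N\ge1$ there is $p>N$ such that
$$\mathbb E(Z_*^{N^*})^p>\mathbb E(Z^N)^p\quad\text{for all }N^*\le N.$$

This model satisfies $\mathrm A(\epsilon)$ for small $\epsilon$. So the proportion of particles needed for the convex order can be strictly larger than the variance ratio $\sigma_*^2/\sigma^2$.

## 6 Applications and examples

Throughout this section $\mathcal M$ satisfies $\mathrm A(\epsilon)$.

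### 6.1 Full adaptation and look-ahead

Adapted knots at all times $t\in[0:n]$ give the normalising constant estimate of the fully adapted filter (Bon and Lee, 2025, Section 7.1). Repeating this operation $j$ times gives a filter that looks $j$ steps ahead.

**Corollary 6.1 (Adapted filters).**

1. If $N\ge N_0(\epsilon,\epsilon/2)$ and $N^*\ge(1-\epsilon/2)N$, the fully adapted filter satisfies $Z_*^{N^*}\le_{\rm cx}Z^N$. In particular, one may take $N^*=N$.
2. If $N\ge N_0(\epsilon,\delta)$ and $N^*\ge\{(1-\epsilon^2)^j+\delta\}N$, the same holds for the $j$-step look-ahead filter.

The terminal knot matters here. Bon and Lee omit it in order to reduce the asymptotic variance for all test functions, and Theorem 5.2 concerns exactly that choice. For large $N$, including it secures the convex order at equal particle numbers.

### 6.2 Marginalisation and additional particles

Marginalisation knots have $\alpha=0$ in general, and the identity kernels link any model to itself.

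**Corollary 6.2 (Arbitrary knots).** If $N\ge N_0(\epsilon,\delta)$ and $N^*\ge(1+\delta)N$, then $Z_*^{N^*}\le_{\rm cx}Z^N$ for every $\mathcal M^*\preccurlyeq\mathcal M$. In particular, $Z^{N^*}\le_{\rm cx}Z^N$.

### 6.3 Particle marginal Metropolis–Hastings

Consider two pseudo-marginal algorithms with the same target and proposal. Suppose that the first estimate is below the second in the convex order at every parameter value. Andrieu and Vihola (2016, Theorem 10) prove that the first algorithm then has at least the stationary acceptance rate of the second. It also has at most the asymptotic variance of the second, for every square-integrable function of the parameter.

**Corollary 6.3 (Ordering of PMMH).** Suppose that for each parameter value $\vartheta$ the model $\mathcal M_\vartheta$ satisfies $\mathrm A(\epsilon)$ and $\mathcal M_\vartheta^*$ is $\alpha$-linked to it. For $N$ and $N^*$ as in Theorem 4.2, PMMH with the knotted filter dominates PMMH with the original filter in both senses, for every number of observations.

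## 7 Discussion

Under strong mixing, the variance ordering of knots extends to all convex losses at the price of a vanishing proportion of particles. Knots whose kernels have a common component more than repay this price.

The result has limits. We treat multinomial resampling at every step, and strong mixing is restrictive on non-compact spaces. The threshold $N_0$ is not explicit, because Lemma B.3 is proved by compactness. We also count particles and not the cost of computing $K_t(G_t)$. Finally, Theorem 5.2 shows that some extra particles are needed when $\alpha=0$, but we do not know whether a bounded number would suffice for the convex order.

## A Proof of main results

The constants $c,C>0$ depend only on $\epsilon$ and may change from line to line.

### Proposition 3.2

For Part 1,
$$\Phi_t^*(\nu)K_t=\frac{\nu\{K_{t-1}(G_{t-1})\,K_{t-1}^{G_{t-1}}M_t\}}{\nu K_{t-1}(G_{t-1})}=\Phi_t(\nu K_{t-1}).$$
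Induction gives $\eta_t^*K_t=\eta_t$, and so $\eta_t^*(G_t^*)=\eta_t(G_t)$.

For Part 2, let $K'_{0:n}$ be the second link. The identity $(K')^{K(G)}K^G=(K'K)^G$ shows that the kernels $K_t'K_t$ form a link. They dominate $\alpha'\kappa_t'K_t+(1-\alpha')\alpha\kappa_t$, which has mass $\alpha''$. ∎

### Proposition 4.1

Let $\bar h_t=h_t/\eta_t(h_t)$ and $\bar G_t=G_t/\eta_t(G_t)$. Then $\bar h_n=\bar G_n$, and for $t<n$,
$$\bar G_t-1=(\bar h_t-1)-\bar G_t\cdot M_{t+1}(\bar h_{t+1}-1).$$
Since $\bar G_t\le\epsilon^{-1}$ and $M_{t+1}(x,\cdot)\le\epsilon^{-2}\eta_{t+1}$, the last term is at most $\epsilon^{-2}\sqrt{v_{t+1}}$ in absolute value. Hence $\sum_t\mathrm{Var}_{\eta_t}(\bar G_t)\le4\epsilon^{-4}\sigma^2$. Finally, $\mathrm{Var}_{\eta_t}(\bar G_t)\ge\epsilon\,\mathrm{Var}_{\lambda_t}(G_t)$, because $\eta_t\ge\epsilon\lambda_t$ and $\eta_t(G_t)\le1$. ∎

### Setting for Propositions 4.3 and 4.4

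Put $\ell=\max\{1,\lceil(1-\alpha)N\rceil\}$ and $\beta=\ell/N$. If $N\ge2/\delta$, then $N^*-\ell\ge\delta N/2$. After halving $\delta$, we may therefore assume that
$$d:=N^*-\ell\ge\delta N,\qquad K_t=(1-\beta)\kappa_t+\beta\bar K_t,\tag{3}$$
where the $\bar K_t$ are Markov kernels. Assumption $\mathrm A(\epsilon)$ gives $\sup h_t/\inf h_t\le\epsilon^{-3}$.

Let $Y_t^{1:N^*}$ be the particles of the knotted filter and $\nu_t$ their empirical measure. Let $\mathcal Y$ be the $\sigma$-field generated by all these particles. Define
$$\mu_t^*=\nu_tK_t,\qquad\pi_t^*=\Phi_t^*(\nu_{t-1}),\qquad\pi_t=\pi_t^*K_t=\Phi_t(\mu_{t-1}^*).$$
Since $\pi_0(h_0)=Z$ and $\pi_{t+1}(h_{t+1})=\mu_t^*(h_t)/\mu_t^*(G_t)$, the standard telescoping (Del Moral, 2004) gives
$$W^*=\frac1Z\prod_{t=0}^n\mu_t^*(G_t)=\prod_{t=0}^n\frac{\mu_t^*(h_t)}{\pi_t(h_t)}.\tag{4}$$
Each factor on the right has conditional mean one and lies in $[\epsilon^3,\epsilon^{-3}]$.

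### Proposition 4.3

We first add noise to $W^*$, so that its conditional variances depend only on the $\pi_t$. Given $\mathcal Y$, draw $\bar X_t^j\sim\bar K_t(Y_t^j,\cdot)$ independently, and set
$$\widetilde W=\prod_{t=0}^nU_t,\qquad U_t=\frac1{N^*}\sum_{j=1}^{N^*}\frac{(1-\beta)\kappa_t(h_t)+\beta h_t(\bar X_t^j)}{\pi_t(h_t)}.\tag{5}$$
By (4), $\mathbb E[\widetilde W\mid\mathcal Y]=W^*$, and so $W^*\le_{\rm cx}\widetilde W$.

Given the past, the summands of $U_t$ are i.i.d. in $[\epsilon^3,\epsilon^{-3}]$, with mean one and variance $V_t(\pi_t)$, where
$$V_t(\pi)=\frac{\beta\varrho(h_t^2)-\varrho(h_t)^2}{\pi(h_t)^2},\qquad\varrho=\pi-(1-\beta)\kappa_t.$$
For $\pi=\eta_t$ we have $\varrho=\beta\eta_t^*\bar K_t$, so $0\le\varrho\le\eta_t$ and $\varrho$ has mass $\beta$. The numerator is then $\beta\min_z\varrho\{(h_t-z)^2\}$. Consequently
$$0\le\tilde\sigma^2:=\sum_tV_t(\eta_t)\le\beta\sigma^2.$$

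Let $s^2=\sigma^2/N\ge\epsilon T/N$ and $\gamma=1/(1+\delta)$. By (3), $\tilde\sigma^2/N^*\le(\ell/N^*)s^2\le\gamma s^2$. Let $W_\gamma$ be $\widetilde W$ times an independent mean-one lognormal variable with log-variance $\gamma s^2-\tilde\sigma^2/N^*$. Then $W^*\le_{\rm cx}W_\gamma$. Put $W_1=W$.

Apply Lemma B.2 to $\widetilde W$. Apply it also to $W$, which is the case $K_t=\mathrm{Id}$, $\beta=1$, $N^*=N$ of that lemma. For $(\delta N)^{-1/4}\le\theta\le\theta_1$, $|p|\le\bar p:=\theta\delta N$ and $g\in\{\gamma,1\}$, we obtain
$$\Big|\log\mathbb EW_g^p-\tfrac12gs^2p(p-1)\Big|\le\frac{C\theta}{\delta\epsilon}\,s^2|p(p-1)|.$$

Take $\omega=\omega(\gamma)$ from Lemma B.3, and fix $\theta\le\theta_1$ with $C\theta/(\delta\epsilon)\le\omega$. For large $N$, both $\bar p$ and $\bar ps\ge\theta\delta\sqrt{\epsilon N}$ exceed $1/\omega$. Lemma B.3 then gives the claim with $a=\gamma\theta\delta\epsilon/4$. ∎

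### Proposition 4.4

*Step 1: a copy of the original filter.* Given $\mathcal Y$, make the following draws, independently for each $t$.

- Select indices $J_t^1,\dots,J_t^\ell$ uniformly without replacement from $[1:N^*]$.
- Draw $X_t^i\sim\bar K_t(Y_t^{J_t^i},\cdot)$ for $i\le\ell$, and $X_t^i\sim\kappa_t$ for $\ell<i\le N$, independently.

Let $\mu_t$ be the empirical measure of $X_t^{1:N}$, and put $\widehat W=Z^{-1}\prod_t\mu_t(G_t)$. By (3), $\mathbb E[\mu_t\mid\mathcal Y]=\mu_t^*$.

Let $\phi_t=K_t(h_t)/\pi_t(h_t)-1$. Let $D_t$ be the sum of $\phi_t(Y_t^j)$ over the $d$ indices that were not selected. With $b=a\epsilon^9/2$, define
$$L_t=\prod_{i=1}^N\frac{d\Phi_t(\mu_{t-1})}{d\pi_t}(X_t^i),\qquad S_t=\cosh(bD_t)\,e^{-\epsilon^{-6}b^2d}.$$
Here $L_0=1$, and the derivative is the ratio of the two $\lambda_t$-densities given by $m_t$.

Condition on all variables up to time $t-1$. The unselected particles are i.i.d. from $\pi_t^*$ and independent of $X_t^{1:N}$. By Hoeffding's lemma, $S_t$ has conditional mean at most one.

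Next, $\pi_t=\beta\pi_t^*\bar K_t+(1-\beta)\kappa_t$. So $\mu_t$ is distributed as the empirical measure of $N$ draws from $\pi_t$, conditioned on exactly $\ell$ of them coming from the first component. That event has probability at least $1/(N+1)$, because $\ell$ is the mode of $\mathrm{Bin}(N,\beta)$.

It follows that, for any $F\ge0$, the conditional mean of $F(\mu_t)L_tS_t$ is at most $N+1$ times the mean of $F$ at the empirical measure of $N$ draws from $\Phi_t(\mu_{t-1})$. This is the transition of the original filter. Backward induction over $t$ gives
$$\mathbb E\Big[f(\widehat W)\prod_tL_tS_t\Big]\le(N+1)^T\,\mathbb Ef(W).\tag{6}$$

*Step 2: a typical event.* Fix $\tau\in(0,\epsilon^2/2]$, to be chosen below, and let $\Delta_t=\nu_t(\phi_t)$. Let $A_t$ be the event that both of the following hold:

- $|D_t-d\Delta_t|\le\tau N$;
- $|(\mu_t-\mu_t^*)(g)|\le\tau$ for $g=G_t$ and, if $t<n$, for each $g=G_t\cdot m_{t+1}(\cdot,X_{t+1}^i)$ with $i\in[1:N]$.

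Let $\mathcal H_t$ be generated by $\mathcal Y$ and the draws $(J_u,X_u)$ with $u>t$. Write $\zeta^i=(J_t^i,X_t^i)$ for $i\le\ell$ and $\zeta^i=X_t^i$ otherwise. Note that $D_t-d\Delta_t=\ell\Delta_t-\sum_{i\le\ell}\phi_t(Y_t^{J_t^i})$. Given $\mathcal H_t$, the event $A_t$ therefore requires at most $N+2$ centred sums of bounded functions of the $\zeta^i$ to be at most $\tau N$ in absolute value.

Reveal the $\zeta^i$ one at a time, in any order. Suppose that $i\le\ell$ and that $r$ other selected indices remain hidden. Then the martingale increment of $\sum_ig(X_t^i)$ is
$$\{g(X_t^i)-\bar g\}-\frac r{d+r}\{\bar K_t(g)(Y_t^{J_t^i})-\bar g\},\tag{7}$$
where $\bar g$ is the average of $\bar K_t(g)(Y_t^j)$ over the indices $j$ not previously revealed. The sum involving $\phi_t$ is treated in the same way, and the draws with $i>\ell$ are independent of the rest. All increments are thus bounded by $C$.

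Reveal $\zeta^i$ first and apply Azuma's inequality to the remaining draws. For $N\ge C/\tau$ and every $i$, this gives
$$\mathbb P(A_t^c\mid\mathcal H_t,\zeta^i)\le q:=2(N+2)e^{-c\tau^2N}.\tag{8}$$

*Step 3: restoring the mean on $A_t$.* We construct a weight $\chi_t$, determined by $\mathcal H_t$ and the time-$t$ draws, such that
$$0\le\chi_t\le4\cdot1_{A_t},\qquad\mathbb E[\chi_t\mid\mathcal H_t]=1,\qquad\mathbb E[\chi_t\,\mu_t(G_t)\mid\mathcal H_t]=\mu_t^*(G_t).\tag{9}$$
During the construction all expectations are conditional on $\mathcal H_t$.

Let $\xi_i=G_t(X_t^i)-\mathbb EG_t(X_t^i)$ and $\xi=\sum_i\xi_i=N(\mu_t-\mu_t^*)(G_t)$. For $i>\ell$ we have $\mathbb E[\xi\mid\zeta^i]=\xi_i$. For $i\le\ell$, (7) gives
$$\mathbb E[\xi\mid\zeta^i]=\xi_i-\frac{\ell-1}{N^*-1}\,\mathbb E[\xi_i\mid J_t^i].$$
Since $d/(N^*-1)\ge\delta/2$, in both cases $\mathbb E|\xi|\ge(\delta/2)\,\mathbb E|\xi_i|$. By (8), for large $N$,
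$$\mathbb E[|\xi|1_{A_t^c}]\le q\sum_i\mathbb E|\xi_i|\le\frac{2Nq}\delta\,\mathbb E|\xi|\le\tfrac14\mathbb E|\xi|,$$
and also $\mathbb P(A_t)\ge\frac12$.

As $\xi$ is centred, both numbers $a_\pm=\mathbb E[\xi_\pm1_{A_t}]$ lie between $\frac14\mathbb E|\xi|$ and $\frac12\mathbb E|\xi|$. Take $\chi_t$ proportional to $1_{A_t}(a_-1_{\xi>0}+a_+1_{\xi\le0})$, or to $1_{A_t}$ if $\mathbb E|\xi|=0$, and normalise it to have mean one. Then $\mathbb E[\chi_t\xi]=0$ and $\chi_t\le2/\mathbb P(A_t)$, which proves (9).

Now put $\chi=\prod_t\chi_t$ and $A=\bigcap_tA_t$. Integrate out the draws at times $0,1,\dots,n$, in that order. By (9), $\mathbb E[\chi\mid\mathcal Y]=1$ and $\mathbb E[\chi\widehat W\mid\mathcal Y]=W^*$. Jensen's inequality gives
$$f(W^*)\le\mathbb E[\chi f(\widehat W)\mid\mathcal Y]\le4^T\,\mathbb E[1_Af(\widehat W)\mid\mathcal Y].\tag{10}$$

*Step 4: the gain from the unselected particles.* On $A$, each factor of $L_t$ is at least $(1-\tau\epsilon^{-2})/(1+\tau\epsilon^{-1})$, so $L_t\ge e^{-C\tau N}$. Also on $A$,
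$$S_t\ge\tfrac12\exp\{d(b|\Delta_t|-\epsilon^{-6}b^2)-\tau N\}.$$
If $f(W^*)>0$, then (4) gives $aT\le|\sum_t\log(1+\Delta_t)|\le\epsilon^{-3}\sum_t|\Delta_t|$. By the choice of $b$, on $A\cap\{f(W^*)>0\}$ we have
$$\prod_tL_tS_t\ge2^{-T}\exp\{NT(\tfrac14\delta a^2\epsilon^{12}-C\tau)\}.$$
Choose $\tau$ with $C\tau\le\delta a^2\epsilon^{12}/8$. For $N\ge N_2(\epsilon,\delta,a)$, the right side is at least $\{4(N+1)\}^T$. Combining this with (10) and (6),
$$\mathbb Ef(W^*)\le4^T\,\mathbb E\big[1_A1_{f(W^*)>0}f(\widehat W)\big]\le(N+1)^{-T}\,\mathbb E\Big[f(\widehat W)\prod_tL_tS_t\Big]\le\mathbb Ef(W).\qquad∎$$

### Theorem 4.2

Both $W$ and $W^*$ have mean one, so we check (2). Proposition 4.3 covers $|\log k|\le aT$. With the same $a$, apply Proposition 4.4 to $(z-k)_+$ when $k>e^{aT}$, and to $(k-z)_+$ when $k<e^{-aT}$. ∎

### Theorem 5.2

Rescale the potentials to $6+x$ and $1+x$. Suppose that a proportion $r$ of the time-$0$ particles is in state $1$. Their mean potential is $g=6+r$, and each time-$1$ particle is in state $1$ with probability $q=(18-11r)/(4g)$. The conditional $p$th moment of the estimate is
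$$F_p(r)=g^p\psi(q),\qquad\psi(q)=\mathbb E\,w_{\mathrm{Bin}(N,q)},\qquad w_j=(1+j/N)^p.$$
Thus $\mathbb E(Z^N)^p=\mathbb EF_p(\mathrm{Bin}(N,\frac12)/N)$, while $\mathbb E(Z_*^N)^p=F_p(\frac12)$.

The function $F_2$ is quadratic with leading coefficient $(49-165/N)/16$, which is positive for $N\ge4$. This proves the variance claim. The knot also removes the term $v_0=1/121$ from $\sigma^2$ and leaves $v_1$ unchanged.

We next show that $\psi^{1/N}$ is concave for $p>0$. This is clear for $N=1$. For $N\ge2$, put $u_i=\mathbb E\,w_{i+\mathrm{Bin}(N-2,q)}$ for $i=0,1,2$. Convolution preserves log-concavity of positive sequences, so $u_1^2\ge u_0u_2$. With $e_1=u_1-u_0$ and $e_2=u_0-2u_1+u_2$,
$$\psi=u_0+2qe_1+q^2e_2,\qquad\psi'=N(e_1+qe_2),\qquad\psi''=N(N-1)e_2.$$
Hence $(\psi'/N)^2-\psi e_2=u_1^2-u_0u_2\ge0$, which is the required concavity.

Both $g$ and $gq$ are affine in $r$, so $g\,\psi(q)^{1/N}$ is concave in $r$. For $p>N$, it follows that
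$$\log F_p=(p-N)\log g+N\log\{g\,\psi(q)^{1/N}\}$$
is strictly concave. Its derivative in $r$ is $p/g-21\psi'(q)/\{g^2\psi(q)\}$. We evaluate this at $r=\frac12$, where $g=\frac{13}2$.

When $p=N$ we have $w_{j+1}\ge\frac32w_j$ for $j<N$. With $B\sim\mathrm{Bin}(N-1,q)$, this gives $\psi'=N\,\mathbb E(w_{B+1}-w_B)\ge\frac N3\mathbb Ew_{B+1}\ge\frac N3\psi$. The derivative is then at most $N(g-7)/g^2<0$. For large $p$ it is positive, since $\psi'/\psi\le N/q$.

By continuity, the derivative vanishes for some $p>N$. For this $p$, the point $r=\frac12$ is the unique maximiser of $F_p$, and so $\mathbb E(Z_*^N)^p>\mathbb E(Z^N)^p$. Finally, $Z_*^{N^*}$ is a constant times an average of $N^*$ i.i.d. variables, so its $p$th moment is non-increasing in $N^*$. ∎

### Corollaries 6.1–6.3

Adapted knots at all times give an $\epsilon$-link, because $M_t(x,\cdot)\ge\epsilon\lambda_t$. This proves Part 1 of Corollary 6.1.

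By (1), every kernel of a repeatedly adapted model either starts from a one-point space or has the form $M_u^H$ with $H>0$. Since $M_u^H(x,\cdot)\ge\epsilon^2\lambda_u^H$, each round of adaptation is an $\epsilon^2$-link. Part 2 follows from Proposition 3.2 and Theorem 4.2.

Corollary 6.2 is the case $\alpha=0$ of Theorem 4.2. Corollary 6.3 follows from Theorem 4.2 and the quoted result of Andrieu and Vihola. ∎

## B Supporting results

**Lemma B.1 (Powers of an average).** Let $U$ be the average of $L$ i.i.d. variables in $[\epsilon^3,\epsilon^{-3}]$, with mean one and variance $V$. There is $\theta_0(\epsilon)>0$ such that, if $L^{-1/4}\le\theta\le\theta_0$ and $|p|\le\theta L$, then
$$\Big|\log\mathbb EU^p-\frac{p(p-1)V}{2L}\Big|\le\frac{C\theta|p(p-1)|}L.$$

*Proof.* Taking $\theta_0$ small makes $L$ large. For any common law of the summands on this interval, Hoeffding's inequality gives
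$$\mathbb E\exp\{cL(U-\mathbb EU)^2\}\le2.\tag{11}$$

Suppose first that $|p|\le L^{1/4}$. The remainder in the second-order Taylor expansion of $U^p$ at $1$ is at most
$$|p(p-1)(p-2)|\,|U-1|^3e^{C(|p|+3)|U-1|}.$$
By (11), its mean is at most $C|p(p-1)|L^{-5/4}$. Taking logarithms adds an error of at most $Cp^2(p-1)^2/L^2$. Both errors are within the stated bound.

Suppose now that $|p|>L^{1/4}$. We have $|\log U^p-p(U-1)|\le C|p|(U-1)^2$. Let $\mathbb E'$ denote expectation after tilting by $e^{p(U-1)}$. The summands remain i.i.d., and $|\mathbb E'U-1|\le C|p|/L$. For small $\theta_0$, (11) and Jensen's inequality give
$$\log\mathbb E'\exp\{C|p|(U-1)^2\}\le C(|p|/L+|p|^3/L^2).$$
The inequality $\mathbb E'e^{-X}\ge1/\mathbb E'e^X$ gives the matching lower bound for the negative exponent. Also, $\log\mathbb Ee^{p(U-1)}=p^2V/(2L)+O(|p|^3/L^2)$. Since $1/|p|\le\theta$, the total error is at most $C\theta p^2/L\le2C\theta|p(p-1)|/L$. ∎

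**Lemma B.2 (Moments, uniformly in the horizon).** Let $\widetilde W$ be as in (5), for any $\beta\in(0,1]$ with $K_t=(1-\beta)\kappa_t+\beta\bar K_t$ and any number of particles $L=N^*$. There is $\theta_1(\epsilon)>0$ such that, if $L^{-1/4}\le\theta\le\theta_1$ and $|p|\le\theta L$, then
$$\Big|\log\mathbb E\widetilde W^p-\frac{p(p-1)\tilde\sigma^2}{2L}\Big|\le\frac{C\theta T|p(p-1)|}L.$$

*Proof.* We use the standard stability bound (Del Moral, 2004, Section 4.3). For $r\le t$, let $\Phi_{r,t}=\Phi_t\circ\dots\circ\Phi_{r+1}$. Then
$$\Phi_{r,t}(\mu)=\mu^{g_r}M_{r+1}^{g_{r+1}}\cdots M_t^{g_t},\qquad g_t=1,\quad g_j=G_j\cdot M_{j+1}(g_{j+1}).$$
Each twisted kernel is minorised with constant $\epsilon^2$, and $\sup g_r/\inf g_r\le\epsilon^{-3}$. Hence
$$\|\Phi_{r,t}(\mu)-\Phi_{r,t}(\mu')\|\le C(1-\epsilon^2)^{t-r}\|\mu-\mu'\|.$$

Let $Q_{t+1}(x,\cdot)=G_t(x)M_{t+1}(x,\cdot)$ and $e_t=\|(\mu_t^*-\pi_t)Q_{t+1}\|$, with $e_n=0$. Then $\|\pi_{t+1}-\Phi_{t+1}(\pi_t)\|\le Ce_t$. Telescoping from $\pi_0=\eta_0$ gives $\sum_t\|\pi_t-\eta_t\|\le C\sum_te_t$.

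Let $\mathcal F_t$ be generated by the variables $Y$ and $\bar X$ up to time $t$, and put $\psi_t(p)=\log\mathbb E[U_t^p\mid\mathcal F_{t-1}]$. Each $V_t$ is $C$-Lipschitz in total variation. Lemma B.1 therefore gives
$$\Big|\sum_t\psi_t(p)-\frac{p(p-1)\tilde\sigma^2}{2L}\Big|\le u\Big(\theta T+\sum_te_t\Big),\qquad u=\frac{C|p(p-1)|}L.\tag{12}$$
If $\theta_1$ is small, then $u\le\theta L$. Lemma B.1, applied with $2\theta$, also bounds $|\psi_t(p)|$ and $|\psi_t(2p)|$ by $C\theta^2L$.

Given $\mathcal F_{t-1}$, the $\lambda_{t+1}$-density of $(\mu_t^*-\pi_t)Q_{t+1}$ is at each point a centred average of $L$ bounded i.i.d. variables. Thus $\mathbb E[e_t\mid\mathcal F_{t-1}]\le CL^{-1/2}$. Changing one particle changes $e_t$ by at most $2/L$. The bounded differences inequality then gives
$$\mathbb E[e^{2\theta Le_t}\mid\mathcal F_{t-1}]\le e^{C\theta^2L}.$$

Let $\mathbb P_p$ have density $\prod_tU_t^pe^{-\psi_t(p)}$, so that $\mathbb E\widetilde W^p=\mathbb E_p\exp\sum_t\psi_t(p)$. By the Cauchy–Schwarz inequality, $\mathbb E_p[e^{\theta Le_t}\mid\mathcal F_{t-1}]\le e^{C\theta^2L}$. Iterating over $t$, and using Jensen's inequality with $u\le\theta L$,
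$$\mathbb E_p\exp\Big(u\sum_te_t\Big)\le e^{Cu\theta T},\qquad\mathbb E_p\exp\Big(-u\sum_te_t\Big)\ge e^{-Cu\theta T}.$$
The lemma now follows from (12). ∎

The last lemma passes from moments to the convex order by large deviation bounds, an idea used by Mu et al. (2021) for independent samples.

**Lemma B.3 (Nearly lognormal variables).** For each $\gamma\in(0,1)$ there is $\omega>0$ with the following property. Let $W_\gamma$ and $W_1$ be positive random variables, and let $s>0$ and $\bar p$ satisfy $\min(\bar p,\bar ps)\ge1/\omega$. Suppose that
$$\Big|\log\mathbb EW_g^p-\tfrac12gs^2p(p-1)\Big|\le\omega s^2|p(p-1)|$$
for $g\in\{\gamma,1\}$ and $p\in[1-\bar p,\bar p]$. Then $\mathbb E(W_\gamma-k)_+\le\mathbb E(W_1-k)_+$ whenever $|\log k|\le\gamma\bar ps^2/4$.

*Proof.* Both variables have mean one. Let $\widehat{\mathbb P}$ denote size-biasing by the variable under consideration. Under $\widehat{\mathbb P}$, the variable $1/W_g$ satisfies the same hypothesis, and
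$$\mathbb E(k-W_g)_+=k\,\widehat{\mathbb E}(1/W_g-1/k)_+.$$
We may therefore assume that $x=\log k\ge0$.

Suppose that the lemma fails. Take a sequence of counterexamples with $\omega\to0$, along which $s$, $x/s$ and $y=x/s^2$ converge in $[0,\infty]$. Three cases cover all possibilities.

We will use the Gärtner–Ellis lower bound in the following local form. Suppose that $r\to\infty$ and that $r^{-1}\log\mathbb Ee^{ur\xi}\to gu^2/2+bu$ for $u$ in an open interval. Then, for $u$ in that interval and every $\tau>0$,
$$\liminf r^{-1}\log\mathbb P(|\xi-gu-b|<\tau)\ge-gu^2/2.\tag{13}$$
Indeed, after tilting by $e^{ur\xi}$, Chernoff's bound shows that $\xi\to gu+b$ in probability. Undoing the tilt on a small neighbourhood of this point gives (13).

*Case 1: $s\to s_0<\infty$ and $x/s\to x_0<\infty$.* Taking $p=u/s$ shows that the moment generating function of $s^{-1}\log W_g$ converges everywhere to that of $\xi_g\sim\mathcal N(-gs_0/2,g)$. By uniform integrability,
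$$s^{-1}\mathbb E(W_g-k)_+\to s_0^{-1}\mathbb E(e^{s_0\xi_g}-e^{s_0x_0})_+,$$
where the limit is read as $\mathbb E(\xi_g-x_0)_+$ if $s_0=0$. This limit is strictly increasing in $g$, which is a contradiction.

*Case 2: $s\to\infty$ and $y\to y_0<\infty$.* Under $\widehat{\mathbb P}$, the variable $\xi=s^{-2}\log W_g$ satisfies the hypothesis of (13) for all $u$, with $r=s^2$ and $b=g/2$. Also,
$$\mathbb E(W_g-k)_+=\widehat{\mathbb E}(1-k/W_g)_+=1-\widehat{\mathbb E}\min(1,k/W_g).$$
If $y_0>\gamma/2$, Chernoff's bound and (13) give
$$\mathbb E(W_\gamma-k)_+\le\widehat{\mathbb P}(W_\gamma>k)\le e^{-s^2\{(y_0-\gamma/2)^2/(2\gamma)+o(1)\}},$$
$$\mathbb E(W_1-k)_+\ge\tfrac12\widehat{\mathbb P}(W_1\ge2k)\ge e^{-s^2\{(y_0-1/2)_+^2/2+o(1)\}}.$$
The second bound is eventually the larger, which is a contradiction.

If $y_0\le\gamma/2$, put $u=\frac12-y_0\in(0,\frac12]$. Then
$$\widehat{\mathbb E}\min(1,k/W_1)\le\widehat{\mathbb E}(k/W_1)^u=e^{-s^2\{u^2/2+o(1)\}},$$
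$$\widehat{\mathbb E}\min(1,k/W_\gamma)\ge\widehat{\mathbb P}(W_\gamma\le k)\ge e^{-s^2\{(\gamma/2-y_0)^2/(2\gamma)+o(1)\}}.$$
Since $(\gamma/2-y_0)/\sqrt\gamma<u$, this is again a contradiction.

*Case 3: $x/s\to\infty$ and $y\to\infty$.* Put $r=x^2/s^2$ and $\xi=x^{-1}\log W_g$. Because $y\le\gamma\bar p/4$, we may take $p=uy$ for $0<u<4/\gamma$. On this interval the hypothesis of (13) holds with $b=0$.

For $p\ge1$ we have $(z-k)_+\le k(z/k)^p/p$. Take $p=y/\gamma$, for which $1/p\le x$ eventually. Then
$$\mathbb E(W_\gamma-k)_+\le kx\,e^{-r\{1/(2\gamma)+o(1)\}}.$$
Now fix $\tau>0$ with $(1+2\tau)^2<1/\gamma$. By (13) with $u=1+2\tau$,
$$\mathbb E(W_1-k)_+\ge k\tau x\,\mathbb P\{\log W_1>(1+\tau)x\}\ge k\tau x\,e^{-r\{(1+2\tau)^2/2+o(1)\}}.$$
The second bound is eventually the larger. This contradiction completes the proof. ∎
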